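# Sliding into Strict Saddle Points with Stochastic Curve Searches and Momentum Close to One

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic curve search (SCS) safeguards a momentum update by backtracking along a parabola, and it comes with a first-order stationarity guarantee. We show that this guarantee cannot be upgraded to the avoidance of strict saddle points. We study SCS with accumulated-gradient momentum, a momentum parameter close enough to one, and small, suitably coupled stepsizes. Under explicit conditions on the search parameters, the method converges linearly to the saddle point of a fixed quadratic in $\mathbb R^3$ from an open set of states. For any predetermined sequence of curve steps, the corresponding set has measure zero. The conditions cover the non-monotone search parameters used in the original experiments, and the monotone rule with Armijo constant below $1/8$, backtracking factor at least $1/2$ and unit trial step. The trap persists under small perturbations of the Hessian and under small mini-batch noise, along every sample path. On a suitable smooth objective, it is also reached by full-batch runs started from rest, even within the hypotheses of the known convergence theorem. Finally, for every momentum parameter, non-monotone SCS with clipped updates can converge to a local maximizer with probability arbitrarily close to one.

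## 1 Introduction

Supervised learning leads to smooth nonconvex problems of the form

$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x), \tag{1}$$

which are usually solved by mini-batch methods with momentum. A momentum direction need not be a descent direction for the current mini-batch, so a stochastic line search (Vaswani et al., 2019; Galli et al., 2023) does not directly apply to it. Building on Donnini et al. (2025), Anonymous (2026) proposed to backtrack along a parabola that ends at the momentum update and is tangent to the negative stochastic gradient. For this stochastic curve search (SCS), they bound the smallest expected squared gradient norm by $O(1/K)$, under a growth condition and a restriction on the trial step.

The methods that SCS combines have a further property: they almost never converge to strict saddle points. This holds for gradient descent with a small constant stepsize (Lee et al., 2019), and for the heavy-ball method from almost every pair of initial points (O'Neill & Wright, 2019; Sun et al., 2019). Muşat & Boumal (2026) treat stepsize sequences fixed in advance. For backtracking, Muşat & Boumal (2025) prove avoidance by a modified Armijo gradient method whose stepsize eventually becomes constant. Noise-driven escape (Pemantle, 1990) is not available under strong growth conditions, since these make the noise vanish at stationary points. On the negative side, Ziyin et al. (2022) show that SGD can converge to a local maximizer when the learning rate is large and the noise dominates the gradient.

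One might expect SCS to inherit saddle avoidance, at least when stepsizes and noise are small. In this paper we prove that it does not. Backtracking along a parabola changes the *ratio* of momentum to gradient in the update. Near a saddle, the Armijo test can then act as a feedback controller, admitting just enough momentum to carry the iterates up to the ridge and never across it. We obtain three results.

- **A robust trap (Proposition 1).** Let the search parameters satisfy Assumption 1, let the stepsizes be small and coupled as in (5), and let the momentum parameter be close enough to one. Then every saddle whose Hessian lies in a certain open set attracts an open set of states. This holds for every sequence of mini-batches, if the noise is small.
- **The limit of the known guarantee (Proposition 2 and Corollary 1).** In the same regime, on a suitable objective, full-batch runs started from rest enter the trap from an open set of points. This can happen while all hypotheses of the theorem of Anonymous (2026) hold.
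- **Local maximizers (Proposition 3).** For every momentum parameter, non-monotone SCS with clipped updates can converge to a strict local maximizer, even with exact gradients.

The first proof uses the notions of sliding mode and equivalent control (Filippov, 1988; Utkin, 1992). These tools are classical. Our contribution is to find a stable sliding mode inside the curve search.

Section 2 recalls the method. Section 3 describes the mechanism and states the saddle results, Section 4 deals with maximizers, and Section 5 lists what remains open. The longer proofs are in the appendices.

## 2 Preliminaries

Let $f_k$ be the average of the terms sampled at iteration $k$, and let $g_k=\nabla f_k(x^k)$. We use the accumulated-gradient form of momentum, called SGDM by Anonymous (2026):

$$d_k=\beta d_{k-1}+g_k,\qquad s_k=-\eta d_k, \tag{2}$$

with $\beta\in(0,1)$ and $\eta>0$. The *state* at iteration $k$ is $(x^k,d_{k-1})$, and a run starts *from rest* if $d_{-1}=0$. For a constant anchor stepsize $\tau>0$, the search curve is

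$$\gamma_k(t)=x^k-t\tau g_k+t^2(s_k+\tau g_k). \tag{3}$$

Given $\sigma,\delta\in(0,1)$ and $t_{\max}\in(0,1]$, SCS sets $x^{k+1}=\gamma_k(t_k)$, where $t_k$ is the largest $t\in\{\delta^jt_{\max}:j\ge0\}$ such that

$$f_k(\gamma_k(t))\le C_k-\sigma t\tau\|g_k\|^2,\qquad C_k=\max_{0\le j\le m(k)}f_{k-j}(x^{k-j}). \tag{4}$$

The memory satisfies $m(k)\le\min\{k,M\}$, and $m(k)=M$ for all $k\ge k_0$, where $k_0\ge M$ is fixed. The monotone rule is $M=0$.

**Definition 1.** *A strict saddle point of $f$ is a stationary point at which the Hessian has a negative eigenvalue.*

**Definition 2.** *SCS is clipped at level $c_1$ if $s_k$ is rescaled to have norm $c_1\|g_k\|$ whenever its norm exceeds that value.*

We will compare our results with the following case of Proposition 1 of Anonymous (2026), obtained by setting $c=c_1=\tau_{\min}=\tau$ there. Suppose that all $f_i$ equal an $L$-smooth function $f$ that has a minimizer, that SCS is clipped at level $\tau$, and that $t_{\max}<2/(4+37\tau L)$. Then $\min_{k<K}\|\nabla f(x^k)\|^2=O(1/K)$ for all $\sigma,\delta\in(0,1)$.

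Our model saddle is

$$Q(x)=\tfrac12x^\top Hx,\qquad H=\operatorname{diag}(\lambda,\lambda,-\mu),\qquad\lambda,\mu>0.$$

Gradient descent on $Q$ never decreases $|x_3|$, whatever line search is used. Momentum also avoids this saddle as long as the curve steps do not react to the state.

**Lemma 1.** *Let $f_k=Q$ for all $k$, and fix any sequence $\{t_k\}\subset(0,1]$ in advance. The states $(x^0,d_{-1})$ from which $x^{k+1}=\gamma_k(t_k)$ converges to $0$ form a proper linear subspace.*

*Proof.* The recursion is linear, so these states form a subspace. Start from $x^0=(0,0,1)$ and $d_{-1}=0$. By induction, the third components of $g_k$ and $d_k$ are negative and $x_3^{k+1}\ge x_3^k\ge1$. Hence the subspace is proper. □

The choice $t_k\equiv1$ is momentum without a safeguard.

## 3 The sliding mechanism

We look for runs that alternate between two adjacent curve steps $\bar t$ and $\delta\bar t$. Define

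$$\bar\sigma=\frac{\sigma}{M+1},\qquad \kappa=1-\frac{\bar\sigma}{1-\bar t},\qquad w=1+\bar t-\frac{1-\bar t}{\delta}.$$

**Assumption 1.** *Either $M=0$, or both $\sigma\le1/2$ and $\delta\le1/2$. Moreover, some $\bar t\in\{\delta^jt_{\max}:j\ge0\}$ satisfies $2\bar\sigma<(1-\bar t)\min\{1,w\}$.*

**Remark 1.** For $t_{\max}=1$ and $\delta=\bar t=1/2$, the inequality reads $\sigma<(M+1)/8$. It therefore holds for $\sigma=1/2$ and every $M\ge4$, including the value $M=400$ used by Anonymous (2026). For $M=0$ and $t_{\max}=1$, it holds whenever $\sigma<1/8$ and $\delta\ge1/2$. Indeed, the grid then contains some $\bar t\in[1/2,3/4]$, where $w\ge3\bar t-1$ and $(1-\bar t)\min\{1,3\bar t-1\}\ge1/4$.

We parametrize the stepsizes by a small $h>0$:

$$\tau=\frac{h}{\bar t(1-\bar t)},\qquad\eta=\frac{h^2}{\bar t^{\,2}}. \tag{5}$$

Set $v^k=hd_k$, $p(t)=t(1-t)/(\bar t(1-\bar t))$ and $q(t)=t^2/\bar t^{\,2}$. The method becomes

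$$x^{k+1}=x^k-h\big(p(t_k)g_k+q(t_k)v^k\big),\qquad v^{k+1}=\beta v^k+hg_{k+1}. \tag{6}$$

On $Q$, with $\beta$ close to one, this discretizes $\dot x=-pHx-qv$, $\dot v=Hx$. That system is invariant under scaling and under rotations of the first two coordinates, which we denote by a hat. For $v_3>0$ and $g=Hx$, we remove both symmetries by setting

$$\xi(x,v)=(A,B,E,Y)=\left(\frac{\|\hat g\|^2}{v_3^2},\ \frac{\hat g^\top\hat v}{v_3^2},\ \frac{\|\hat v\|^2}{v_3^2},\ -\frac{g_3}{v_3}\right).$$

Differentiation gives $\dot v_3=-Yv_3$ and

$$\begin{aligned}\dot A&=2YA-2\lambda(pA+qB), & \dot E&=2YE+2B,\\ \dot B&=2YB+A-\lambda(pB+qE),\qquad & \dot Y&=\mu(pY-q)+Y^2.\end{aligned} \tag{7}$$

Suppose that a fraction $\theta$ of the iterations use $\delta\bar t$ and the others use $\bar t$. With $p_\delta=p(\delta\bar t)$, the average coefficients are

$$p=1+\theta(p_\delta-1),\qquad q=1+\theta(\delta^2-1). \tag{8}$$

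Let $V(\xi,\theta)$ be the vector field (7) with these coefficients. It is affine in $\theta$, and we write $W(\xi)=\partial_\theta V(\xi,\theta)$. The choice between the two steps will be governed by the sign of

$$\phi(\xi)=\kappa(A+Y^2)+B-Y.$$

Here $Y$ measures the distance to the ridge $\{x_3=0\}$ relative to the remaining momentum. In our construction, the step $\bar t$ reduces $Y$ until it fails the test. The step $\delta\bar t$ gives more weight to the gradient and raises $Y$ again. Meanwhile $\hat x$ spirals inwards and supplies the decrease that the test demands.

### 3.1 Theoretical analysis

We first show that (7) has an equilibrium on $\{\phi=0\}$ that is stable for the motion constrained to this surface.

**Lemma 2.** *Let Assumption 1 hold. There exist $\lambda,\mu>0$, $\theta_*\in(0,\frac1{M+1})$ and $\xi_*=(A_*,-yE_*,E_*,y)$, with $E_*>0$, $A_*>y^2E_*$ and $y\in(3/4,1)$ as close to $1$ as desired, such that:*

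*(a) $V(\xi_*,\theta_*)=0$ and $\phi(\xi_*)=0$;*

*(b) $\nabla\phi(\xi_*)^\top W(\xi_*)>0$;*

*(c) with $J=\partial_\xi V(\xi_*,\theta_*)$, the complex system $s\zeta=J\zeta+\nu W(\xi_*)$, $\nabla\phi(\xi_*)^\top\zeta=0$ has a solution $(\zeta,\nu)\ne0$ only if $\operatorname{Re}s<0$.*

*Proof.* See Appendix B. □

We fix these objects from now on. The next assumption describes the admissible problems in terms of a tolerance $\varepsilon>0$ and a radius $R\in(0,\infty]$.

**Assumption 2.** *The stepsizes are given by (5), with $0<h\le\varepsilon$ and $1-\varepsilon h\le\beta<1$. Each $f_i$ is continuously differentiable, and $\|\nabla f_i(x)-Hx\|\le\varepsilon\|x\|$ for $\|x\|<R$. If $M\ge1$, then also $|f_i(x)-f(x)|\le\varepsilon h\|x\|^2$ for $\|x\|<R$.*

Write $\xi^k=\xi(x^k,v^k)$. Near $\xi_*$, the curve search behaves as a relay.

**Lemma 3.** *Let Assumption 1 hold. There are a bounded neighborhood $U\subset\{Y>3/4\}$ of $\xi_*$ and a constant $K_1$ with the following property. Let Assumption 2 hold with $\varepsilon$ small enough, let $k\ge j+k_0+2M$, and suppose that $v_3^i>0$, $\xi^i\in U$ and $\|x^i\|\le R/2$ for $j\le i\le k$. Then:*

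*(i) $t_k\in\{\bar t,\delta\bar t\}$;*

*(ii) if $\phi(\xi^k)>K_1\varepsilon$, then $t_k=\bar t$;*

*(iii) if $\phi(\xi^k)<-K_1\varepsilon$, then at least one of $t_{k-M},\dots,t_k$ equals $\delta\bar t$.*

*Proof.* See Appendix B. □

The two lemmas lead to our main result.

**Proposition 1.** *Let Assumption 1 hold. There exist $\varepsilon>0$, $K\ge1$ and a nonempty open cone $\mathcal T\subset\mathbb R^3\times\mathbb R^3$ such that the following is true under Assumption 2. If $(x^j,hd_{j-1})\in\mathcal T$ and $\|x^j\|<R/(2K)$ at some iteration $j\ge0$, then, for every sequence of mini-batches,*

$$\|x^k\|\le K(1-h/2)^{k-j}\|x^j\|\qquad\text{for all }k\ge j.$$

*Proof.* See Appendix A. □

**Remark 2.** In the full-batch case, Proposition 1 applies near any stationary point of a $C^2$ function whose Hessian is within $\varepsilon/2$ of $H$. The double eigenvalue is thus inessential, and no small $C^2$ perturbation of the objective removes the trap. Stochastic examples are given by $f_i=(1+a_i)f$, with $f(0)=0$, $\sum_ia_i=0$ and all $|a_i|$ small. They satisfy minimizer interpolation and the maximal strong growth condition.

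**Remark 3.** Multiplying the objective by a constant has the same effect as multiplying $\tau$ and $\eta$ by it. Hence a trap exists for all $(\tau,\eta,\beta)$ such that $\eta/\tau$ and $(1-\beta)\tau/\eta$ are small enough. On the fixed quadratic $Q$, the choice $\beta=1-\varepsilon h$ makes $\tau$, $\eta$ and $\eta/(1-\beta)$ all tend to zero with $h$.

**Remark 4.** Proposition 1 extends to $\mathbb R^n$, with any additional eigenvalues $\lambda_l>\lambda$. Append to $\xi$ the pairs $(\lambda_lx_l/v_3,\ v_l/v_3)$, with equilibrium value zero. They do not enter (7), and they enter the test only quadratically. Each pair adds to $J$ a decoupled block with trace $p(\lambda-\lambda_l)<0$ and determinant $y^2+\lambda_l(q-py)>0$, in the notation of Appendix B. So Lemma 2 persists, and the rest of the proof is unchanged.

The cone $\mathcal T$ consists of states with nonzero momentum. We now show that it can be reached from rest, on an objective that does not depend on $h$.

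**Proposition 2.** *Let Assumption 1 hold. There exist $\varepsilon>0$ and a coercive, $L$-smooth, $C^\infty$ function $f:\mathbb R^3\to\mathbb R$, equal to $Q$ near the origin, with the following property. Let all $f_i=f$, let (5) hold with $h\le\varepsilon$, and let $1-\varepsilon h\le\beta<1$. Then SCS started from rest converges to the origin from a nonempty open set of points $x^0$. If $(1-\bar t)^2\kappa<\bar t^{\,2}$, one can also ensure that $\|s_k\|\le\tau\|g_k\|$ at every iteration of these runs.*

*Proof.* See Appendix C. □

**Corollary 1.** *There is an instance that satisfies all hypotheses of Proposition 1 of Anonymous (2026) and on which monotone SCS, started from rest, converges to a nondegenerate strict saddle point from an open set of starting points.*

*Proof.* Take $M=0$, $\sigma=0.1$, $\delta=0.5$ and $t_{\max}=\bar t=0.49$. Then $w=0.47$ and $0.2<0.51\cdot0.47$, so Assumption 1 holds. Also $(1-\bar t)^2\kappa=0.51\cdot0.41<0.49^2$, so clipping at level $\tau$ does not alter the runs of Proposition 2. Finally, $0.49<2/(4+37\tau L)$ for small $h$. □

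## 4 Local maximizers under the non-monotone rule

The previous results need $\beta$ close to one. This restriction disappears if the non-monotone rule is combined with clipping, which Anonymous (2026, Remark 1) suggests as a way to enforce the assumptions of the analysis. The mechanism is different and needs $c_1|f''(0)|$ close to one. Clipping stops the iterates just short of a summit, while differences between mini-batch values hide the ascent from the test.

**Proposition 3.** *Let $\beta,\sigma,\delta\in(0,1)$, $\eta>0$, $0<\tau\le c_1$ and $t_{\max}=1$, and let $m(k)\ge1$ for $k\ge1$. There is a coercive, $L$-smooth, $C^\infty$ function $f:\mathbb R\to\mathbb R$, with $f'(0)=0$ and $f''(0)<0$, for which the following holds. Sample the two terms $f+1$ and $f-1$ uniformly and independently, and run SCS from rest, clipped at level $c_1$. For every $\alpha>0$, there is an open interval of points $x^0$ from which $x^k\to0$ with probability at least $1-\alpha$.*

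*Proof.* See Appendix D. □

## 5 Conclusions

A curve search can turn a strict saddle point into an attractor for an open set of states. For momentum close to one, this happens at arbitrarily small stepsizes, for an open set of objectives, and along every sample path when the noise is small. It also happens within the hypotheses of the existing convergence theorem, whose conclusion therefore cannot be strengthened to saddle avoidance.

These are worst-case constructions, and they do not say how often such traps occur in training. The threshold on $\beta$ in Propositions 1 and 2 is not explicit, so we do not claim a trap for the unclipped method at $\beta=0.9$. The monotone rule with $\sigma=1/2$ remains open, as do updates built from the displacement $x^k-x^{k-1}$.

## A Proof of Proposition 1

Constants in $O(\cdot)$ depend only on the search parameters and on the objects of Lemma 2.

**One iteration.** Suppose that $v_3^k>0$, that $\|x^k\|\le R/2$, and that $\xi^k$ lies in a fixed bounded subset of $\{Y>3/4\}$. Then $\|x^k\|$, $\|Hx^k\|$ and $\|v^k\|$ are all comparable to $v_3^k$. By (6) and Assumption 2,

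$$x^{k+1}=x^k-h\big(p(t_k)Hx^k+q(t_k)v^k\big)+O(\varepsilon hv_3^k),\qquad v^{k+1}=v^k+hHx^k+O(\varepsilon hv_3^k). \tag{9}$$

The map $\xi$ is smooth and homogeneous of degree zero. Hence, for any $t_k$ and small $\varepsilon$,

$$\xi^{k+1}=\xi^k+O(h),\qquad (1-O(h))v_3^k\le v_3^{k+1}\le(1-h/2)v_3^k. \tag{10}$$

Put $\theta_k=0$ if $t_k=\bar t$ and $\theta_k=1$ if $t_k=\delta\bar t$. In these two cases,

$$\xi^{k+1}=\xi^k+h\big(V(\xi^k,\theta_k)+O(\varepsilon)\big). \tag{11}$$

**Adapted coordinates.** By Lemma 2(b), $W$ is transversal to $\{\phi=0\}$ at $\xi_*$. Choose coordinates on this surface, centered at $\xi_*$. Let $z(\xi)\in\mathbb R^3$ be the coordinates of the point where the integral curve of $W$ through $\xi$ meets the surface. Then $(z,\phi)$ is a smooth chart near $\xi_*$, and $Dz\,W\equiv0$.

It follows that $Dz\,V(\xi,\theta)$ does not depend on $\theta$. It vanishes at $\xi_*$, so

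$$Dz\,V(\xi,\theta)=Zz+O(|z|^2+|\phi|)$$

for some matrix $Z$. This matrix represents $J$, restricted to the tangent space of the surface and projected back onto it along $W(\xi_*)$. By Lemma 2(c), its eigenvalues have negative real parts. We may therefore choose the coordinates so that $z^\top Zz\le-2c_0|z|^2$ for some $c_0>0$.

**An invariant box.** Let $\mathcal B=\{|z|\le r,\ |\phi|\le r^2\}$. We take $r$ small, with $\mathcal B$ in the interior of $U$, and then $\varepsilon$ small compared with $r^2$. Define

$$\mathcal T=\{(x,v):\ v_3>0,\ \xi(x,v)\in\mathcal B,\ |z|<r/2,\ |\phi|<r^2/2\}.$$

This is an open cone. It is nonempty because $(yE_*)^2<A_*E_*$, so $\xi_*$ lies in the range of $\xi$.

Let $(x^j,hd_{j-1})\in\mathcal T$. Passing from $hd_{j-1}$ to $v^j$, and then performing $k_0+2M$ iterations, changes $\xi$ by $O(h)$. Thus $\xi$ is still in $\mathcal B$, and Lemma 3 applies from then on.

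Consider a block of $M+1$ iterations starting in $\mathcal B$. By (10), the block stays in $U$. Let $\bar h=(M+1)h$, and let $\theta$ be the fraction of its steps equal to $\delta\bar t$. By Lemma 3(i) and (11), the block maps $(z,\phi)$ to

$$z^+=z+\bar h\big(Zz+O(r^2)\big),\qquad \phi^+=\phi+\bar h\big((\theta-\theta_*)\nabla\phi(\xi_*)^\top W(\xi_*)+O(r)\big).$$

The first formula gives $|z^+|\le(1-c_0\bar h)r+O(\bar hr^2)\le r$. For the second, note that $\phi$ varies within the block by $O(h)\le r^2/4$. There are three cases.

1. If $\phi\ge r^2/2$, Lemma 3(ii) gives $\theta=0<\theta_*$, so $\phi^+<\phi$.
2. If $\phi\le-r^2/2$, Lemma 3(iii), applied at the last iteration of the block, gives $\theta\ge1/(M+1)>\theta_*$. So $\phi^+>\phi$.
3. If $|\phi|<r^2/2$, then $|\phi^+|<r^2$.

In all cases the block ends in $\mathcal B$.

As long as $\xi$ stays in $U$, (10) yields $\|x^k\|\le K(1-h/2)^{k-j}\|x^j\|$ for a constant $K$. In particular, $\|x^k\|\le R/2$. The induction over blocks therefore continues indefinitely. □

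The proof evaluates the functions $f_i$ only within distance $O(h\|x^k\|)$ of the iterates $x^k$ with $k\ge j$. It does not use any reference value recorded before iteration $j$.

## B Proofs of the lemmas

**Proof of Lemma 2.** Assumption 1 gives $1/2<\kappa<1$ and $2(1-\kappa)<w<2$. Direct computation gives

$$p_\delta-\delta^2=\frac{\delta(1-\delta)}{1-\bar t}>0,\qquad\frac{1-p_\delta}{p_\delta-\delta^2}=1-w. \tag{12}$$

Take a small $\theta_*>0$ and let $p,q$ be given by (8), so that $q<p$. For $y<q/p$ close to $1$, set

$$\lambda=\frac{2y}{p},\qquad\mu=\frac{y^2}{q-py},\qquad E_*=\frac{1-\kappa y}{2\kappa q/p-1},\qquad A_*=\lambda qE_*.$$

These numbers are positive, and $A_*>2y^2E_*$. Substitution in (7) and in $\phi$ proves (a).

Now let $(\theta_*,y)\to(0,1)$ with $y<q/p$. Then

$$p,q\to1,\qquad\lambda\to2,\qquad\mu\to\infty,\qquad E_*\to E_0=\frac{1-\kappa}{2\kappa-1}.$$

Moreover, $\mu^{-1}\nabla\phi(\xi_*)^\top W(\xi_*)\to(2\kappa-1)(p_\delta-\delta^2)>0$, which proves (b) near the limit.

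The numbers $s$ in (c) are the roots of

$$P(s)=\frac1\mu\det\begin{pmatrix}J-sI&W(\xi_*)\\ \nabla\phi(\xi_*)^\top&0\end{pmatrix},$$

a polynomial of degree at most three. Absorb the factor $1/\mu$ into the fourth row. All entries then converge, and that row tends to $(0,0,0,1,p_\delta-\delta^2)$. It suffices to show that the limit polynomial has degree three and that its roots have negative real parts.

Write $\zeta=(E_0a,E_0b,E_0e,\upsilon)$. In the limit, the fourth row gives $\nu=-\upsilon/(p_\delta-\delta^2)$. By (8) and (12), the corresponding variations of $p$ and $q$ are $(1-w)\upsilon$ and $(2-w)\upsilon$. The other four rows become

$$\begin{aligned}sa&=-2a-4b+4(1+w)\upsilon,\qquad & se&=2b+2e+2\upsilon,\\ sb&=a-2e-4\upsilon, & 0&=E_0(\kappa a+b)+(2\kappa-1)\upsilon.\end{aligned}$$

The matrix acting on $(a,b,e)$ in the three equations that contain $s$ has characteristic polynomial $s^3+4s$. For $\upsilon=s^3+4s$, these equations are solved by

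$$a=4s(s+2)+4w(s^2-2s+4),\qquad b=-4s^2+4ws-8w,\qquad e=2s(s-2)+8w.$$

By the Schur complement formula, the limit of $P$ is a nonzero multiple of $E_0(\kappa a+b)+(2\kappa-1)\upsilon$ evaluated at this solution. With $\Gamma=4E_0/(2\kappa-1)>0$, it is therefore a nonzero multiple of $s^3+a_2s^2+a_1s+a_0$, where

$$a_2=\Gamma\big(\kappa(1+w)-1\big),\qquad a_1=4+\Gamma\big(2\kappa-w(2\kappa-1)\big),\qquad a_0=2\Gamma w(2\kappa-1).$$

We have $a_0>0$. We have $a_1>4$, because $w<2$ and $\kappa<1$. Finally,

$$4a_2-a_0=2\Gamma\big(w-2(1-\kappa)\big)>0.$$

Hence $a_2>0$ and $a_1a_2>a_0>0$, and the Routh–Hurwitz criterion proves (c). □

**Proof of Lemma 3.** We use (9) and (10), which do not depend on this lemma. Write trial steps as $t=u\bar t$ and accepted steps as $t_i=u_i\bar t$. Measure function values in the unit $\bar t\tau\|Hx^k\|^2$.

By the mean value theorem and Assumption 2, the decrease $f_k(x^k)-f_k(\gamma_k(u\bar t))$ equals $\Delta(u)+O(\varepsilon)$, where

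$$\Delta(u)=u(1-u\chi),\qquad\chi=\bar t-(1-\bar t)\frac{B-Y}{A+Y^2}=1-\bar\sigma-\frac{(1-\bar t)\phi}{A+Y^2}$$

is evaluated at $\xi^k$. Let $S_k\ge0$ be $C_k-f_k(x^k)$ in the same unit. The test (4) reads

$$S_k+\Delta(u)\ge\sigma u+O(\varepsilon). \tag{13}$$

We will use the identity

$$(M+1)\Delta(1)-\sigma=(M+1)(1-\bar t)\frac{\phi}{A+Y^2}. \tag{14}$$

Below, $o(1)$ denotes a term that is as small as we wish when $U$ and $\varepsilon$ are small.

*Case $M=0$.* Here $S_k=0$ and $\chi=1-\sigma+o(1)$. Thus (13) fails for $u\ge1/\delta$ and holds for $u=\delta$, which proves (i). Claims (ii) and (iii) follow from (14).

*Case $M\ge1$.* Over $2M$ iterations, $\chi$ changes by $O(h)$ and the unit changes by a factor $1+O(h)$. A change of mini-batch alters function values by $O(\varepsilon)$ units. Therefore, for $k\ge j+k_0$,

$$S_k=\max_{0\le l\le M}\sum_{i=k-l}^{k-1}\Delta(u_i)+O(\varepsilon). \tag{15}$$

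Since $w>0$, we have $1-\bar t<2\delta/(1+\delta)$. Assumption 1 then gives $1-\bar\sigma>1/(1+\delta)\ge2/3$. At $\chi=1-\bar\sigma$, it follows that

$$\Delta(1)=\bar\sigma,\qquad\max\{\sigma\delta,\Delta(1)\}<\Delta(\delta)<\tfrac12,\qquad\Delta(u)<-\tfrac23\ \text{ for }u\ge2. \tag{16}$$

Here we used $\sigma,\delta\le1/2$ and $\Delta(\delta)-\Delta(1)=(1-\delta)((1+\delta)\chi-1)$. The strict inequalities persist on a small $U$. In particular, $u=\delta$ always passes the test.

We claim that $S_k\le2\sigma+\frac12+o(1)$ for $k\ge j+k_0+M$. Consider one of the sums in (15).

- If it contains no step equal to $\delta$, it is at most $M\bar\sigma+o(1)\le\sigma+o(1)$.
- Otherwise, let $i$ be its last index with $u_i=\delta$. The trial $u=1$ failed at iteration $i$, so $S_i\le\sigma+o(1)$. By (15) at iteration $i$, the terms before $i$ sum to at most $\sigma+o(1)$. The term $i$ is below $\frac12$, and the later terms sum to at most $\sigma+o(1)$.

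This proves the claim. A trial $u\ge1/\delta\ge2$ would need $S_k\ge2\sigma+\frac23-o(1)$, so it fails. Thus (i) holds from iteration $j+k_0+M$ on.

For $k\ge j+k_0+2M$, all steps in (15) therefore belong to $\{1,\delta\}$. By (16), $S_k\ge M\Delta(1)-O(\varepsilon)$, and $S_k=M\Delta(1)+O(\varepsilon)$ if all these steps equal $1$. Inserting these two facts in (13) with $u=1$, and using (14), gives (ii) and (iii). □

## C Proof of Proposition 2

We attach to $Q$ a linear ramp on which the method gains the right momentum. Let $\omega=(A_*/E_*-y^2)^{1/2}>0$ and $e_2=(0,1,0)$, and set

$$v_*=(\sqrt{E_*},0,1),\qquad g_*=-yv_*+\omega\sqrt{E_*}\,e_2,\qquad x_*=H^{-1}g_*,\qquad n(x)=e_2^\top(x_*-x).$$

Then $\xi(x_*,v_*)=\xi_*$ and $n(0)>0$. We choose four small constants in order: the size $r$ of the box in Appendix A, a tilt $\alpha$, a width $\rho\le\alpha^4$, and finally $\varepsilon$. Constants in $O(\cdot)$ do not depend on them.

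**Step 1: the shape of trapped runs.** Consider a run on $Q$ whose scaled state at iteration $j$ is in $\mathcal T$ and within $O(\alpha)$ of $(x_*,v_*)$. Identify $\hat x$ and $\hat v$ with complex numbers.

The ratio $\lambda\hat x^k/\hat v^k$ has real part $B/E$ and squared modulus $A/E$, and it changes by $O(h)$ per iteration. It therefore stays close to $-y+\mathrm i\omega$. By (9),

$$\hat v^{k+1}=\big(1+h(-y+\mathrm i\omega+o(1))\big)\hat v^k$$

as $r,\alpha,\varepsilon\to0$. Consequently $\hat x^k$ is close to the spiral $\hat x_*e^{(-y+\mathrm i\omega)T}$ at $T=(k-j)h$. The closeness is uniform in $k$, since both decay exponentially.

The second coordinate of the spiral is

$$\lambda^{-1}\sqrt{E_*}\,e^{-yT}(\omega\cos\omega T-y\sin\omega T).$$

It is positive on some interval $[0,T_0]$ and tends to zero. For $T>0$ it is strictly below its initial value, because $\omega\cos\omega T-y\sin\omega T\le\omega(1+yT)<\omega e^{yT}$. Hence there is $n_0>0$ such that, for small $r,\alpha,\varepsilon$,

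$$x_2^k>0\ \text{ if }(k-j)h\le T_0,\qquad n(x^k)\ge n_0\ \text{ if }(k-j)h\ge T_0. \tag{17}$$

**Step 2: the objective.** Let $\Lambda=1+\|g_*\|/\|v_*\|$, $\bar v=v_*+\alpha e_2$ and

$$\ell(x)=Q(x_*)+\alpha^2+\Lambda\bar v^\top(x-x_*).$$

Let $\psi$ be a $C^\infty$ function equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$, with $\psi'<0$ in between. Define $f=Q+\psi(n/\rho)(\ell-Q)$. Then $f=\ell$ on $\{n\le-\rho\}$, $f=Q$ on $\{n\ge0\}$, and

$$\nabla f=(1-\psi)Hx+\psi\Lambda\bar v+\rho^{-1}|\psi'|(\ell-Q)\,e_2. \tag{18}$$

All iterates and trial points below lie in a ball that does not depend on $h$ or $\beta$. Outside this ball we modify $f$ so that it is coercive and $L$-smooth.

**Step 3: the ramp.** Run SCS from rest on the linear function $\ell$. Its steps do not depend on $x^0$. They are positive multiples of $-\bar v$, so they increase $n$. Also,

$$v^k=h\Lambda(1+\beta+\dots+\beta^k)\bar v.$$

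At $k_1=\lfloor1/(h\Lambda)\rfloor$ we have $v^{k_1}=(1+O(\varepsilon))\bar v$, and the distance traveled is $O(1)$.

Take any $x^0$ for which $\|x^{k_1}-x_*-2\rho e_2\|<\rho/2$. These points form an open ball. For small $\varepsilon$, all iterates and trial points up to iteration $k_1$ lie in $\{n<-\rho\}$. So this is also a run on $f$.

**Step 4: crossing the layer.** We follow the run from $k_1$ until the first iteration $j$ with $n(x^j)\ge\rho$. Assume inductively that $\|x^k-x_*\|\le\alpha^{5/2}$ and $\|v^k-v_*\|\le1$. Then $\alpha^2/2\le\ell-Q\le2\alpha^2$ at $x^k$. By (18), the first and third components of $g_k$ are $O(1)$, and

$$\alpha\le e_2^\top g_k\le O(1+\alpha^2/\rho),\qquad\|g_k\|\ge\|g_*\|-O(\alpha). \tag{19}$$

To check the last bound, suppose first that $\psi\in[\alpha,1-\alpha]$. Then $|\psi'|$ is bounded below in terms of $\alpha$, so $e_2^\top g_k\ge\|g_*\|$ for small $\rho$. Otherwise, $g_k$ is within $O(\alpha)$ of $g_*+ce_2$ or of $\Lambda v_*+ce_2$ for some $c\ge0$. Both vectors have norm at least $\|g_*\|$.

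It follows that $\|s_k\|=O(\tau\|g_k\|)$. The descent lemma gives

$$f(x^k)-f(\gamma_k(t))\ge t\tau\|g_k\|^2\big(1-O(t)-O(\tau L)\big).$$

Hence, for small $\varepsilon$, we have $q(t_k)\ge q_0$, with $q_0>0$ independent of the four small constants.

By (6), (19) and $1-\beta\le\varepsilon h$, the inequality $v_2^k\ge\alpha/2$ is preserved. Each iteration therefore increases $n$ by at least $hq_0\alpha/2$, and the crossing takes $O(\rho/(h\alpha))$ iterations. Single steps have length $O(h/\rho)\le\rho$. Summing (6) over the crossing, and using $|n|=O(\rho)$ for the second coordinate of $x$, we obtain

$$\|x^k-x_*\|=O(\rho/\alpha)=O(\alpha^3),\qquad\|v^k-v_*\|=O\Big(\alpha+\frac\rho\alpha\Big(1+\frac{\alpha^2}\rho\Big)\Big)=O(\alpha).$$

This closes the induction. For small $\alpha$, it also shows that $(x^j,v^{j-1})\in\mathcal T$.

**Step 5: capture.** As long as $n(x^k)\ge\rho$, all trial points lie where $f=Q$, so Appendix A and Step 1 apply. For $(k-j)h\le T_0$, (17) gives $e_2^\top g_k>0$. Thus $v_2^k$ stays positive and $n$ keeps increasing. Afterwards, (17) gives $n(x^k)\ge n_0\ge\rho$. The run never leaves $\{n\ge\rho\}$, and so $x^k\to0$.

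**Step 6: the size of the updates.** The equation $\phi(\xi_*)=0$ gives $\|v_*\|^2/\|g_*\|^2=\kappa/y$. On the ramp, $\|v^k\|/\|g_k\|\le(1+O(\varepsilon))/\Lambda$. In the layer we use (19), and after iteration $j$ the point $\xi^k$ is close to $\xi_*$. In all three phases,

$$\frac{\|s_k\|}{\tau\|g_k\|}=\frac{1-\bar t}{\bar t}\,\frac{\|v^k\|}{\|g_k\|}\le\frac{1-\bar t}{\bar t}\sqrt{\kappa/y}+o(1).$$

If $(1-\bar t)^2\kappa<\bar t^{\,2}$, the right-hand side is below $1$ once $y$ is chosen close enough to $1$ in Lemma 2. □

## D Proof of Proposition 3

Choose $b\in(0,1)$ with $\frac54b^{1/4}<\beta$. Put $\mu=(1-b)/c_1$ and $D=\min\{\eta,c_1\}$. Choose $\rho\in(0,D/4)$ with $2-\mu\rho^2/2\ge\sigma\tau\mu^2\rho^2$.

Let $f(x)=-\mu x^2/2$ for $|x|\le2\rho$. On $[D-\rho,D+\rho]$, let $f$ have slope $1$ and values above $\tau$. Extend it to a coercive, $L$-smooth, $C^\infty$ function.

Take $x^0\in(D,D+\zeta)$ with $0<\zeta\le\rho$. Then $d_0=1$ and $s_0=-D$. The unit step is accepted, so $x^1\in(0,\zeta)$.

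Suppose that, at all iterations $i=1,\dots,k$,

$$0<x^i\le\min\{\rho,\eta d_i\}. \tag{20}$$

Then clipping is active at iteration $k$, and $s_k=-(1-b)x^k$. Since $\tau\mu\le1$,

$$\gamma_k(t)/x^k=1+(t-t^2)\tau\mu-t^2(1-b)\in[b,5/4]\qquad\text{for }t\in[0,1].$$

Call an iteration $k\ge2$ *free* if $f+1$ is sampled at iteration $k-1$ and $f-1$ at iteration $k$. At a free iteration,

$$C_k-f_k(\gamma_k(1))\ge2-\mu\rho^2/2\ge\sigma\tau g_k^2.$$

The unit step is therefore accepted, and $x^{k+1}=bx^k$.

Let $N_k$ be the number of free iterations before $k$. The strong law of large numbers, applied separately to even and odd indices, gives $N_k/k\to1/4$ almost surely. Hence

$$G=\sum_{k\ge1}\beta^{-k}(5/4)^kb^{N_k}$$

is almost surely finite, and its law does not depend on $x^0$. Consider the event

$$\zeta G\le\min\{\rho,\ \eta/2,\ 1/(2\mu)\},$$

whose probability tends to one as $\zeta\to0$.

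On this event, (20) holds for all $k$ by induction. Indeed, if it holds before iteration $k$, then $0<x^i\le\zeta(5/4)^ib^{N_i}$ for $1\le i\le k$. Consequently,

$$d_k=\beta^k\Big(1-\mu\sum_{i=1}^k\beta^{-i}x^i\Big)\ge\frac{\beta^k}2,\qquad x^k\le\beta^k\zeta G\le\min\{\rho,\eta d_k\}.$$

In particular, $x^k\le\rho\beta^k\to0$. □
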